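\documentclass[preprint,aps]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bff}{\mathbf{f}}

\begin{document}

\title{On the Number of Slow Modes of the Spherical $p$-spin SG Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the TAP complexity counts the slow modes of Langevin dynamics.
Consider the spherical $p$-spin model in zero field, with $p\ge3$, at any
positive temperature. For every cutoff between $e^{-o(N)}$ and $o(N)$, the
number of relaxation rates below the cutoff grows with the same exponent, in
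probability. This exponent is the largest Crisanti--Sommers complexity among
the TAP states present at that temperature, or zero if there are none.
Confining the dynamics to low energies recovers the positive part of the
complexity curve of those states. At and below the dynamical temperature, the
flat average over the slow modes has the free energy that Crisanti and Sommers
proposed for the dynamical state. For finite mixtures in a field we identify
the exponent for rates $o(N)$ with the quenched complexity of approximate TAP
solutions. This last result assumes a monotonicity condition on the equation
of state, which holds at all low enough temperatures.
\end{abstract}

\maketitle

Mean field theory attributes the slow dynamics of a spin glass (SG) to an
exponentially large number of metastable states. What one actually counts,
however, are solutions of the Thouless--Anderson--Palmer (TAP) equations. That
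these account for all the long-lived states of the dynamics is a separate
assertion. The reading of the complexity as a configurational entropy depends
on it.

The standard test case is the spherical $p$-spin model. Crisanti and Sommers
\cite{CS95} derived the TAP free energy $f$ proposed in \cite{KPV93}, sorted
its stationary points into classes, and computed the complexity $g$ of each
class. They argued that the dynamics is governed by the most numerous class,
which is marginally stable, and assigned to it the free energy $f-Tg$. They
left open whether a consistent free energy of this kind exists in a field.
Gaveau and Schulman \cite{GS98} later defined states without reference to any
TAP equation, through the small eigenvalues of the evolution operator. Biroli
and Kurchan \cite{BK01} evaluated the trace of the evolution by a formal saddle
point over periodic trajectories, and found $g$ again. See also
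\cite{BBM96,B99}.

On the rigorous side, $g$ is known to count the critical points of the
Hamiltonian \cite{ABC13,S17}. The spectral gap is of order one at high enough
temperature \cite{GJ19}. For $p\ge4$ there are exponentially many traps, with
exponentially long lifetimes, below the temperature at which TAP solutions
appear \cite{BJ24}. Constructing traps gives only lower bounds on the number of
slow modes, and we know of no matching upper bound in the glassy regime. Such a
bound has to exclude slow modes unrelated to TAP solutions. It also has to hold
at fixed temperature, where the dominant solutions are marginal and there is no
small-noise expansion.

In this letter we prove the Biroli--Kurchan prediction for $p\ge3$ in zero
field, at every temperature (Theorem~\ref{th:pure}). We first treat general
finite mixtures in a field (Theorem~\ref{th:general}). The proof has two main
steps. Integration by parts shows that any nearly stationary distribution is
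carried by TAP solutions, however it depends on the couplings. We then bound
the dimension of a space of slow modes by following its von Neumann entropy
while the configuration is gradually observed.

Several tools are borrowed. Nearly stationary distributions are those of
\cite{LMRRW24}. The iteration in the first step is of Bolthausen's type
\cite{B14}, and Stein's method was applied to TAP equations in \cite{C10}. The
second step is a matrix version of stochastic localization \cite{E13}, and the
entropy it loses is Groenewold's information gain \cite{G71}. The use of many
replicas to obtain bounds uniform in the magnetization is due to Subag
\cite{S24}.

We rescale the spins to the unit sphere $\Sp\subset\mathbb{R}^N$, with uniform
probability measure $u$. The Hamiltonian $H$ at temperature $T=1/\beta$ is
described by $U=-\beta H/N$, where
\begin{equation}
 U(x)=\frac1{\sqrt N}\sum_{k\ge2}\gamma_k\langle J^{(k)},x^{\otimes k}\rangle
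      +h\cdot x,\qquad \xi(q)=\sum_{k\ge2}\gamma_k^2q^k .
\end{equation}
The sums are finite and nonzero. The tensors $J^{(k)}$ have independent
standard Gaussian entries, and $h=h_N$ is deterministic with bounded norm. The
zero-field model of \cite{CS95} is $\xi(q)=\beta^2q^p/2$, $h=0$. Almost sure
statements refer to an arbitrary coupling of the different sizes $N$. Constants
$C$ do not depend on $N$.

The Gibbs measure is $\mu\propto e^{NU}u$. In the usual time units, the
Langevin generator and its Dirichlet form are
\begin{equation}
 L=\frac1N\Delta_\Sp+\nabla_\Sp U\cdot\nabla_\Sp,\qquad
 \cD(f)=\frac1N\int|\nabla_\Sp f|^2\,d\mu .
\end{equation}
For an open set $D\subset\Sp$, let $\cN(\lambda;D)$ be the number of Dirichlet
eigenvalues of $-L$ in $D$ that are smaller than $\lambda$. This is the largest
dimension of a subspace of $C_c^\infty(D)$ on which the Rayleigh quotient
$\cD(f)/\|f\|^2_{L^2(\mu)}$ is smaller than $\lambda$. We write
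$\cN(\lambda)=\cN(\lambda;\Sp)$.

We classify configurations by the multiplier of the spherical constraint,
$R(\sigma)=1+\sigma\cdot\nabla U(\sigma)$. In the pure model with $h=0$ this is
an affine function of the energy. The slow modes of the class $R=r$ have
exponent
\begin{equation}
 \Theta(r)=\lim_{\eta\downarrow0}\limsup_{N\to\infty}
   \frac1N\ln\cN\bigl(\eta N;\{|R-r|<\eta\}\bigr),
\end{equation}
with $\ln0=-\infty$.

The TAP free energy, multiplied by $-\beta$, is
\begin{equation}
 F(m)=U(m)+\tfrac12\ln(1-|m|^2)+\tfrac12\omega(|m|^2),\qquad
 \omega(q)=\int_q^1(1-x)\xi''(x)\,dx .
\end{equation}
The equation of state and the internal entropy of a solution with
$|m|^2=q\in[0,1)$ are
\begin{equation}
 \rho(q)=\frac1{1-q}+\xi'(1)-\xi'(q),\qquad
 s(q)=\tfrac12\ln(1-q)-\tfrac12\omega(q).
\end{equation}
Let $q(r)$ be the largest root of $\rho(q)=r$, when there is a root. The values
of $q(r)$ form the set $\cQ=\{q:\rho>\rho(q)\mbox{ on }(q,1)\}$.

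Let $\cT(q,\delta)$ be the set of $m$ in the open unit ball with
$\bigl||m|^2-q\bigr|\le\delta$ and $|\nabla F(m)|\le\delta$. Let
$M(q,\delta,a)$ be the largest number of its points at mutual distance at least
$a$. Define
\begin{align}
 \Sigma(q)&=\lim_{a\downarrow0}\lim_{\delta\downarrow0}\limsup_{N\to\infty}
            \frac1N\ln M(q,\delta,a),\\
 \ell(q)&=\frac12\int_q^1\max_{x\le x'<1}\,[\rho(x)-\rho(x')]\,dx .
 \label{eq:ell}
\end{align}
Thus $\Sigma$ is a quenched complexity: no average over the couplings is taken.
The quantity $\ell(q)$ vanishes exactly when Plefka's inequality
$(1-x)^2\xi''(x)\le1$ holds on $[q,1)$.

\begin{theorem}\label{th:general}
The following holds almost surely, for all $r$. If $\rho(q)=r$ has no root,
then $\Theta(r)=-\infty$. Otherwise
\begin{equation}
 \Sigma(q)\le\Theta(r)\le\Sigma(q)+\ell(q),\qquad q=q(r).
 \label{eq:main}
\end{equation}
Moreover
\begin{equation}
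 \lim_{t\to\infty}\limsup_{N\to\infty}\frac1N\ln\Tr e^{tL}
 =\lim_{\eta\downarrow0}\limsup_{N\to\infty}\frac1N\ln\cN(\eta N)
 =\sup_r\Theta(r).
 \label{eq:total}
\end{equation}
In particular, if $\rho$ is nondecreasing to the right of its last global
minimum, then (\ref{eq:total}) equals $\sup_{q\in\cQ}\Sigma(q)$.
\end{theorem}

The last condition does not involve the field. It holds for $\xi=\beta^2\xi_0$,
with any fixed $\xi_0$, once $\beta$ is large. Indeed the global minima of
$\rho$ then approach $1$, and $(1-q)^2\xi''(q)$ is decreasing near $1$.

We begin with two almost sure properties of the couplings. Call a sequence of
smooth maps on $\mathbb{R}^N$ \emph{tame} if the maps and their derivatives of
each order are bounded in operator norm on each fixed ball, uniformly in $N$.
Sums, products and compositions of tame maps are tame. The usual net argument
bounds the injective norms of the tensors $N^{-1/2}J^{(k)}$, so $U$ is tame.

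Next put $X(x)=\nabla^2U(x)$ and $\tr=N^{-1}\Tr$. For each $n$, uniformly over
$x_1,\dots,x_n$ in a fixed ball,
\begin{equation}
 \tr\,[X(x_1)\cdots X(x_n)]
 -\sum_{\pi}\prod_{\{i,j\}\in\pi}\xi''(x_i\cdot x_j)\longrightarrow0 ,
 \label{eq:free}
\end{equation}
where $\pi$ runs over the non-crossing pairings. To see this, fix the points.
The compressions of the $X(x_i)$ to the orthogonal complement of the points are
jointly GOE, with covariances $\xi''(x_i\cdot x_j)$. So (\ref{eq:free}) holds
in probability, by asymptotic freeness \cite{V91,AGZ10}. On a set where the
injective norms are bounded, the normalized trace is $C/N$-Lipschitz in the
couplings. On that set a fixed deviation therefore has probability at most
$e^{-N^2/C}$. A union bound over a net of $e^{CN}$ choices of the points proves
(\ref{eq:free}).

Say that a matrix has \emph{degree} $d$ if it is a linear combination or
integral, with bounded total weight, of products of at most $d$ Hessians at
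bounded points. Given bounded points $x_0,x_1,\dots$, define
\begin{equation}
 P_0=I,\qquad P_1=X(x_0),\qquad
 P_{j+1}=X(x_j)P_j-\xi''(x_j\cdot x_{j-1})P_{j-1}.
\end{equation}
The sums in (\ref{eq:free}) are vacuum moments on the full Fock space. There
$P_j$ sends the vacuum to a tensor product of $j$ vectors, with squared norms
$\xi''(|x_i|^2)$. Hence, uniformly in the points,
\begin{equation}
 \tr(P_jA)\to0\quad\mbox{if $A$ has degree $j-1$},\qquad
 \tr(P_jP_j^{\mathsf T})-\prod_{i<j}\xi''(|x_i|^2)\to0 .
 \label{eq:wick}
\end{equation}

Now fix the couplings. For a probability measure $\nu=\phi\mu$ with smooth
density put
\begin{equation}
 \cI(\nu)=\frac1{N^2}\int\frac{|\nabla_\Sp\phi|^2}{\phi}\,d\mu .
\end{equation}
A sequence $\nu=\nu_N$, defined for infinitely many $N$, is \emph{slow of class
$r$} if $\cI(\nu)\to0$ and $R\to r$ in $\nu$-probability. We write $\approx$
when a difference tends to zero in $\nu$-probability.

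Starting from $q_0=1$, $m_0=\sigma$ and $m_{-1}=0$, define numbers $q_k$ and
polynomial vector fields $m_k(\sigma)$ by
\begin{equation}
\begin{aligned}
 \kappa_k&=r-\xi'(1)+\xi'(q_k), & q_{k+1}&=1-1/\kappa_k,\\
 z_k&=\nabla U(m_k)-(1-q_k)\xi''(q_k)\,m_{k-1},\qquad & m_{k+1}&=z_k/\kappa_k .
\end{aligned}
\label{eq:iter}
\end{equation}

\begin{proposition}\label{pr:local}
Let $\nu$ be slow of class $r$, for any bounded sequence of fields, possibly
depending on the couplings. Then all $\kappa_k\ge1$, the root $q(r)$ exists,
and $q_k\downarrow q(r)$. For $j\le k$ and any bounded sequence of constant
vectors $w$,
\begin{equation}
 m_j\cdot m_k\approx q_k,\qquad (\sigma-m_k)\cdot w\approx0,\qquad
 U(\sigma)-U(m_k)\approx\omega(q_k).
 \label{eq:local}
\end{equation}
For $k\ge1$, $\tr(\nabla m_k\nabla m_k^{\mathsf T})$ converges in probability
to a number at most $\xi''(1)(q_{k-1}-q_k)$.
\end{proposition}

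\begin{proof}
For a smooth vector field $w$, integration by parts on $\Sp$ gives
\begin{equation}
 \Bigl|\int\bigl[(R\sigma-\nabla U)\cdot w-\tr\nabla w\bigr]d\nu\Bigr|
 \le\sup|w|\sqrt{\cI(\nu)}+\frac1N\sup\bigl(|w|+\|\nabla w\|\bigr).
 \label{eq:ibp}
\end{equation}
If $w$ is tame, so is the bracket $b$. Applying (\ref{eq:ibp}) to $bw$ then
gives $\int b^2d\nu\to0$. Say that a vector field $z$ has \emph{kernel}
$A(\sigma)$ if $z\cdot w\approx\tr(\nabla w\,A)$ for every tame $w$. We have
shown that $r\sigma-\nabla U$ has kernel $I$.

The induction hypothesis at stage $k$ has three parts: $\kappa_j\ge1$ for
$j<k$; $m_i\cdot m_j\approx q_j$ for $i\le j\le k$; and $\sigma-m_j$ has a
kernel of degree $j-1$ for $1\le j\le k$. It is trivial for $k=0$. Assume it at
stage $k$. Build the $P_j$ on the points $m_0,m_1,\dots$ and put
$c_j=\prod_{i=1}^j(1-q_i)$. Differentiating (\ref{eq:iter}) gives, in operator
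norm,
\begin{equation}
 \nabla m_j\approx c_jP_j\quad(j\le k),\qquad \nabla z_k\approx c_kP_{k+1}.
 \label{eq:jac}
\end{equation}
We claim that
\begin{equation}
 \kappa_k\sigma-z_k\mbox{ has a kernel of degree }k,\qquad
 z_k\cdot m_k\approx\kappa_k-1 .
 \label{eq:claim}
\end{equation}
For $k=0$ the first part was just shown, and the second is $R\approx r$.

Let $k\ge1$ and $\Delta=q_{k-1}-q_k$. The field $m_{k-1}-m_k$ has a kernel $B$
of degree $k-1$. Testing it against $m_i$ gives
$\tr(\nabla m_i\,B)\approx\Delta$ for $0\le i\le k-1$. Apply (\ref{eq:wick}) to
the points $m_0,\dots,m_{j-1},x$. For $j=k-1$ and $j=k$ we get
\begin{equation}
 \tr\bigl(X(x)\,\nabla m_j\,B\bigr)\approx
 \Delta\,(1-q_j)\,\xi''(x\cdot m_{j-1}),
 \label{eq:key}
\end{equation}
uniformly in bounded $x$. For $j=0$ the right side is zero. Both sides are
polynomials of bounded degree in $x$, so (\ref{eq:key}) may also be
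differentiated in $x$.

Put $x_t=tm_{k-1}+(1-t)m_k$ and $\bar X=\int_0^1X(x_t)\,dt$. Then
$\nabla U(m_{k-1})-\nabla U(m_k)=\bar X(m_{k-1}-m_k)$. Test $m_{k-1}-m_k$
against $\bar Xw$. By the symmetry of $\nabla^3U$,
\[
 [\nabla U(m_{k-1})-\nabla U(m_k)]\cdot w\approx\tr(\nabla w\,B\bar X)
 +\int_0^1\tr\bigl((\partial_wX)(x_t)\,\nabla x_t\,B\bigr)dt .
\]
The overlaps of $x_t$ with $m_{k-1}$, and with $m_{k-2}$ if $k\ge2$, tend to
$q_k+t\Delta$. By the derivative of (\ref{eq:key}), the last integral is
therefore asymptotic to a linear combination of $w\cdot m_{k-2}$ and
$w\cdot m_{k-1}$. Its coefficients add up to
\[
 \int_{q_k}^{q_{k-1}}(1-x)\xi'''(x)\,dx
 =\bigl[(1-x)\xi''(x)+\xi'(x)\bigr]_{q_k}^{q_{k-1}} .
\]
Including the reaction terms in (\ref{eq:iter}), we obtain
\begin{equation}
 (z_{k-1}-z_k)\cdot w\approx\tr(\nabla w\,B\bar X)
 +w\cdot(a\,m_{k-2}+a'm_{k-1}),\qquad a+a'=\kappa_{k-1}-\kappa_k ,
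 \label{eq:step}
\end{equation}
where $a=0$ if $k=1$. Now $z_{k-1}=\kappa_{k-1}m_k$, and each $m_j$ with
$j\le k$ differs from $\sigma$ by a field with a kernel of degree at most
$k-1$. This proves the first part of (\ref{eq:claim}).

Take $w=m_k$ in (\ref{eq:step}). By (\ref{eq:key}) the trace tends to
$(1-q_k)(\kappa_{k-1}-\kappa_k)$. The other term tends to
$q_k(\kappa_{k-1}-\kappa_k)$. Since $z_{k-1}\cdot m_k\approx\kappa_{k-1}-1$,
the second part follows.

To close the induction, test all the kernels against $z_k$. The traces vanish
by (\ref{eq:wick}) and (\ref{eq:jac}). Hence $z_k\cdot m_j\approx\kappa_k-1$
for all $0\le j\le k$, and $|z_k|^2\approx\kappa_k(\kappa_k-1)$. The inequality
$(z_k\cdot\sigma)^2\le|z_k|^2$ forces $\kappa_k\ge1$. Dividing by $\kappa_k$
gives the hypothesis at stage $k+1$.

The first two relations in (\ref{eq:local}) follow. Testing $m_{k-1}-m_k$
against $\int_0^1\nabla U(x_t)\,dt$ and using (\ref{eq:key}) gives
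$U(m_{k-1})-U(m_k)\approx\int_{q_k}^{q_{k-1}}(1-x)\xi''(x)\,dx$. Summing over
$k$ gives the third.

Finally $q_1<q_0$, and for $j\ge1$
\[
 q_j-q_{j+1}=(1-q_j)(1-q_{j+1})\,[\xi'(q_{j-1})-\xi'(q_j)] .
\]
So $q_k$ decreases to a root of $\rho=r$. By monotonicity of the recursion it
stays above every root. The bracket is at least $\xi''(q_j)(q_{j-1}-q_j)$.
Multiplying these bounds gives
$c_k^2\prod_{j<k}\xi''(q_j)\le\xi''(1)(q_{k-1}-q_k)$, which with
(\ref{eq:wick}) is the last assertion.
\end{proof}

We have $|m_k-m_{k+1}|^2\approx q_k-q_{k+1}$ and
\begin{equation}
 \nabla F(m)=\nabla U(m)-\Bigl[\frac1{1-q}+(1-q)\xi''(q)\Bigr]m,
 \qquad q=|m|^2 .
 \label{eq:tap}
\end{equation}
So for each $\delta>0$ and all large $k$, (\ref{eq:iter}) gives
$m_k\in\cT(q(r),\delta)$ with $\nu$-probability tending to one.

Proposition~\ref{pr:local} holds along every sequence, and is therefore
uniform. In particular it applies when $h$, $\nu$ and $w$ are random, provided
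that $|h|$ and $|w|$ are tight and the two conditions defining slowness hold in
probability.

We now pass from one distribution to a space of modes. Write
$S(\nu)=-N^{-1}\int\ln(d\nu/du)\,d\nu\le0$ for the entropy per spin.

\begin{proposition}\label{pr:count}
Let $f_1,\dots,f_n$, with $n=n_N\ge1$, be smooth, real and orthonormal in
$L^2(\mu)$, and let $n^{-1}\sum_i\cD(f_i)=o(N)$. Suppose that $R\to r$ in
probability under $\nu=n^{-1}\sum_if_i^2\,\mu$. Then $\nu$ is slow and, with
$q=q(r)$,
\begin{equation}
 \frac1N\ln n\le S(\nu)-s(q)+\ell(q)+o(1).
\end{equation}
\end{proposition}

\begin{proof}
Put $\bff=n^{-1/2}(f_1,\dots,f_n)^{\mathsf T}$. Then $\nu=|\bff|^2\mu$, and
$\cI(\nu)\le\varepsilon_N:=4N^{-2}\int|\nabla_\Sp\bff|^2d\mu\to0$. Draw
$\sigma$ from $\nu$ and observe $y_t=t\sigma+N^{-1/2}W_t$, where $W$ is an
independent Brownian motion. The expectation $\Ex$ refers to this experiment.

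The conditional law of $\sigma$ is $\nu_t=|\bff|^2\mu_t$, where
\[
 \mu_t=\frac{e^{Ny_t\cdot\sigma}\mu}{\int e^{Ny_t\cdot\sigma}d\nu},
 \qquad \Ex\mu_t=\mu .
\]
Let $\bar\sigma_t$ be the mean of $\nu_t$. The matrix
$G_t=\int\bff\bff^{\mathsf T}d\mu_t$ is positive definite with unit trace, and
$G_0=I/n$. It is the conditional expectation of the projector onto
$\bff(\sigma)$, so it converges to that projector as $t\to\infty$. The
filtering equation reads
\[
 dG_t=\sqrt N\sum_{a=1}^NK_a\,d\tilde W_a,\qquad
 K_a=\int\bff\bff^{\mathsf T}(\sigma-\bar\sigma_t)_a\,d\mu_t ,
\]
with $\tilde W$ a Brownian motion. Apply It\^o's formula to the bounded
function $-\Tr G\ln G$, which goes from $\ln n$ to $0$. In an eigenbasis of
$G_t$, with eigenvalues $g_i$,
\[
 \ln n=\frac N2\int_0^\infty\Ex\sum_{a,i,j}
 \frac{\ln g_i-\ln g_j}{g_i-g_j}\,(K_a)_{ij}^2\,dt .
\]
The quotient, read as $1/g_i$ when $g_i=g_j$, is at most $(g_ig_j)^{-1/2}$.

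Define $\psi(\sigma,\sigma')=\bff(\sigma)^{\mathsf T}G_t^{-1/2}\bff(\sigma')$.
Then
\begin{equation}
 \int\psi^2\,d\mu_t(\sigma')=|\bff(\sigma)|^2,\qquad
 \int|\nabla_{\Sp,\sigma}\psi|^2d\mu_t(\sigma')=|\nabla_\Sp\bff(\sigma)|^2 .
 \label{eq:psi}
\end{equation}
So $\psi^2\,\mu_t\otimes\mu_t$ is a symmetric coupling of $\nu_t$ with itself.
Given $y_t$, let $(\sigma,\sigma')$ have this law. The bound on the quotient
becomes
\begin{equation}
 \frac1N\ln n\le\frac12\int_0^\infty\Lambda_t\,dt,\qquad
 \Lambda_t=\Ex\,\sigma\cdot\sigma'-\Ex|\bar\sigma_t|^2 .
 \label{eq:lambda}
\end{equation}

Consider the law of $\sigma$ given $y_t$ and $\sigma'$, relative to the Gibbs
measure in the field $h+y_t$. By (\ref{eq:psi}), the mean of its $\cI$ is at
most $\varepsilon_N$. Its multiplier $R+y_t\cdot\sigma$ tends to $r+t$ in
probability. Let $m_k,q_k$ be the iteration for this field and this class. By
Proposition~\ref{pr:local}, applied to each of the two variables,
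\[
 \sigma\cdot\sigma'\approx m_k(\sigma)\cdot\sigma'
 \approx m_k(\sigma)\cdot m_k(\sigma'),\qquad |m_k|^2\approx q_k .
\]
Letting $k\to\infty$, we get for each fixed $t$
\begin{equation}
 \limsup_N\Ex\,\sigma\cdot\sigma'\le q(r+t).
 \label{eq:overlap}
\end{equation}

For large $t$ we need a bound uniform in $N$. Use (\ref{eq:ibp}) for the same
conditional law, with the constant vector $w=\sigma'-\bar\sigma_t$. We have
$\Ex\,y_t\cdot w=0$ and $\Ex\,\sigma\cdot w=\Lambda_t$. Therefore
\[
 t\Lambda_t\le C\|w\|_2+\|y_t\cdot\sigma-t\|_2\,\|\sigma\cdot w\|_2 ,
\]
where the norms refer to $\Ex$. Here $\|w\|_2\le t^{-1/2}$ and
$\|y_t\cdot\sigma-t\|_2\le t^{1/2}$. Also $\|\sigma\cdot w\|_2\le C/t$. Indeed
$0\le1-\sigma\cdot\sigma'\le|\sigma-y_t/t|^2+|\sigma'-y_t/t|^2$, and averaging
this inequality over $\sigma'\sim\nu_t$ controls $1-\sigma\cdot\bar\sigma_t$.
Thus $\Lambda_t\le Ct^{-3/2}$ for $t\ge1$.

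Fix a large $\tau$. The mutual information of a Gaussian channel satisfies
\cite{GSV05}
\[
 I(\sigma;y_\tau)=\frac N2\int_0^\tau(1-\Ex|\bar\sigma_t|^2)\,dt .
\]
Let $\gamma$ be the centered Gaussian law with covariance $\tau(1+\tau)I/N$.
The mutual information equals $\frac N2\ln(1+\tau)$ minus the relative entropy
of the law of $y_\tau$ with respect to $\gamma$. By data processing,
\[
 N^{-1}I(\sigma;y_\tau)\le\tfrac12\ln(1+\tau)+S(\tilde\nu),
\]
where $\tilde\nu$ is the law of $y_\tau/|y_\tau|$.

The HWI inequality on the sphere \cite[Cor.~20.13]{V09} bounds
$N[S(\tilde\nu)-S(\nu)]$ by the Wasserstein distance $W_2(\nu,\tilde\nu)$ times
the square root of the Fisher information of $\nu$ relative to $u$. These
factors are at most $C\tau^{-1/2}$ and $CN$. Combining this with
(\ref{eq:lambda}), (\ref{eq:overlap}) and Fatou's lemma,
\[
 \frac1N\ln n\le S(\nu)+\frac12\ln(1+\tau)
 -\frac12\int_0^\tau[1-q(r+t)]\,dt+C\tau^{-1/2}+o(1).
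\]
Finally $q(r+t)\ge x$ exactly when $\min_{x'\ge x}\rho(x')\le r+t$. So the
integral equals
\[
 \int_q^1\min\Bigl\{\tau,\ \min_{x'\ge x}\rho(x')-r\Bigr\}dx
 =\ln\tau+2s(q)-2\ell(q)+o(1)\qquad(\tau\to\infty).
\]
Letting $\tau\to\infty$ completes the proof.
\end{proof}

It remains to compare $S(\nu)$ with the number of solutions. Put
$\Phi(\nu)=\int U\,d\nu+S(\nu)$ and
\[
 \Gamma=\int(\sigma-m)(\sigma-m)^{\mathsf T}d\nu,\qquad
 c(\nu,m)=(\Tr\Gamma^2)^{1/2}.
\]
Thus $c^2$ is the mean of $[(\sigma-m)\cdot(\sigma'-m)]^2$ for two independent
samples. The mean $\bar\sigma$ of $\nu$ satisfies
$|\bar\sigma-m|^2\le c(\nu,m)$ and $c(\nu,\bar\sigma)\le c(\nu,m)$.

\begin{lemma}
The following holds almost surely.

(i) For each $\bar q<1$, uniformly in $\nu$ and in $|m|^2\le\bar q$,
\[
 \Phi(\nu)\le F(m)+|\nabla F(m)|\,c^{1/2}+Cc^{3/4}+o(1),\qquad c=c(\nu,m).
\]

(ii) Let $q\in\cQ$ and $\epsilon>0$. For large $N$, every $m$ with $|m|^2=q$
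admits a $\nu$ with $c(\nu,m)\le\epsilon$ and $\Phi(\nu)\ge F(m)-\epsilon$.
\end{lemma}

\begin{proof}
Write $w=\sigma-m$ and $V_m(\sigma)=U(\sigma)-U(m)-\nabla U(m)\cdot w$. For
fixed $m$ this is a centered Gaussian field. Denote its covariance by $K_m/N$.
Every term of $V_m$ contains at least two factors $w$, so
$\iint K_m\,d\nu\,d\nu\le Cc(\nu,m)^2$. On the diagonal, $K_m$ is a polynomial
in $|m|^2$ and $m\cdot w$, and it equals $\omega(|m|^2)$ when $m\cdot w=0$.

For (i), fix a small dyadic $\epsilon$ and put $n=1/\epsilon$. On $\Sp^n$
define
\[
 \Psi_m=\sum_{i=1}^n\Bigl[V_m(\sigma^i)+\frac{m\cdot(\sigma^i-m)}{1-|m|^2}
 -\frac12\ln(1-|m|^2)\Bigr]-\frac12\sum_{i,j=1}^nK_m(\sigma^i,\sigma^j).
\]
The disorder average of $\int e^{N\Psi_m}du^{\otimes n}$ is $e^{o(N)}$, by
Laplace's method on the sphere. Take an $\epsilon$-net of a ball slightly
larger than $\{|m|^2\le\bar q\}$. By Markov's inequality and Borel--Cantelli,
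for large $N$ these integrals are at most $(9/\epsilon)^N$ at all net points.

Suppose that $\bar\sigma$ is in this ball and $c(\nu,\bar\sigma)\le\epsilon$.
Take a net point $m$ within $\epsilon$ of $\bar\sigma$. The Gibbs variational
principle gives $\int\Psi_m\,d\nu^{\otimes n}+nS(\nu)\le\ln(9/\epsilon)$. The
quantities $|\int w\,d\nu|$, $\int(m\cdot w)^2d\nu$ and $c(\nu,m)$ are all at
most $2\epsilon$. Dividing by $n$ gives
\[
 \Phi(\nu)\le F(\bar\sigma)+C\epsilon\ln(9/\epsilon).
\]
Use finitely many dyadic scales, with the smallest tending to zero after
$N\to\infty$, and expand $F$ to second order. This proves (i) for small $c$.
For $c$ bounded below it is trivial.

For (ii), first fix $m$. On the band $m\cdot w=0$ (an equator if $m=0$), $V_m$
is a spherical model with mixture
\[
 \zeta(x)=\xi(q+(1-q)x)-\xi(q)-(1-q)\xi'(q)x .
\]
The condition $q\in\cQ$ gives $\zeta'(x)\le x/(1-x)$, and hence
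$\zeta(x)+x+\ln(1-x)\le0$ on $[0,1)$. By the Crisanti--Sommers formula
\cite{T06,Ch13}, any mixture without a linear term that satisfies the latter
inequality has limiting free energy $\zeta(1)/2$.

The inequality also holds for $t^2\zeta(x)+a^2x^2$ when $t<1$ and
$0<a^2<(1-t^2)/2$. Realize this mixture by adding an independent 2-spin term to
$tV_m$. By convexity we may differentiate the limit in $a$. Gaussian
integration by parts then shows that the mean squared overlap tends to zero.

Take the corresponding Gibbs measure on the band and spread it over latitudes
in a window of width $1/N$. With probability tending to one, the resulting
$\nu$ has
\[
 c(\nu,m)=o(1),\qquad \Phi(\nu)\ge F(m)-C(1-t+a)-o(1).
\]
Here $t$ may be close to $1$ and $a$ close to $0$. The estimate is uniform in
$m$, by rotational invariance of $V_m$.

To treat all $m$ at once, consider
$\sup\{\Phi(\nu)-U(m):c(\nu,m)\le\epsilon\}$. This is
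$C\sqrt{\epsilon/N}$-Lipschitz in the couplings, because
$|\int\sigma^{\otimes k}d\nu-m^{\otimes k}|\le C\sqrt\epsilon$. It therefore
deviates from its median by $\epsilon^{1/4}$ with probability at most
$2e^{-N/(C\sqrt\epsilon)}$. For small $\epsilon$ this allows a union bound over
an $\epsilon$-net of the $m$. Continuity in $m$ now proves (ii) for a countable
dense subset of $\cQ$, and then for all of $\cQ$.
\end{proof}

\begin{proposition}\label{pr:entropy}
If $\nu$ is slow of class $r$ and $q=q(r)$, then
$\limsup S(\nu)\le s(q)+\Sigma(q)$.
\end{proposition}

\begin{proof}
Let $k_N\to\infty$ so slowly that $\hat m=m_{k_N}$ has the following
properties, all supplied by Proposition~\ref{pr:local}. In $L^1(\nu)$,
$|\hat m|^2\to q$ and $\tr(\nabla\hat m\nabla\hat m^{\mathsf T})\to0$. In
probability,
\[
 \nabla F(\hat m)\approx0,\qquad U(\sigma)-U(\hat m)\approx\omega(q),\qquad
 |\hat m-m_j|^2\approx q_j-q\quad\mbox{for each $j$}.
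\]
Fix a small $\eta$. Observe $Y=\hat m+\eta Z$, where $Z$ is an independent
Gaussian vector with covariance $I/N$. Let $\nu_Y$ be the conditional law of
$\sigma$. Then
\begin{equation}
 S(\nu)=\Ex S(\nu_Y)+N^{-1}I(\sigma;Y).
 \label{eq:chain}
\end{equation}

Let $\check m$ be the point nearest to $\hat m$ in a maximal $a$-separated
subset of $\cT(q,\delta)$. Conditioning on $\check m$ gives
\[
 I(\sigma;Y)\le\ln M(q,\delta,a)+\frac N{2\eta^2}\,\Ex|\hat m-\check m|^2,
 \qquad \Ex|\hat m-\check m|^2\le a^2+o(1).
\]
So the last term of (\ref{eq:chain}) has upper limit at most $\Sigma(q)$.

Next,
\[
 \Ex\,\cI(\nu_Y)\le2\cI(\nu)
 +2\eta^{-2}\int\tr(\nabla\hat m\nabla\hat m^{\mathsf T})\,d\nu\to0 ,
\]
so Proposition~\ref{pr:local} applies to $\nu_Y$. For independent samples
$\sigma,\sigma'$ from $\nu_Y$ it gives
\[
 (\sigma-Y)\cdot(\sigma'-Y)\approx(m_j(\sigma)-Y)\cdot(\sigma'-Y).
\]
Letting $j\to\infty$ shows that $c(\nu_Y,Y)\le4\eta$ with probability tending
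to one. We also have $F(Y)-U(\sigma)=s(q)+O(\eta)$ with probability tending to
one. Part (i) of the Lemma now gives $S(\nu_Y)\le s(q)+C\sqrt\eta$ outside an
event of vanishing probability. On that event we use $S\le0$. Finally let
$\eta\to0$.
\end{proof}

The converse statement is that every approximate solution with $q\in\cQ$
carries a slow distribution.

\begin{proposition}\label{pr:exist}
Let $q\in\cQ$, and let $m=m_N$ satisfy $|m|^2\to q$ and $\nabla F(m)\to0$.
There is a slow sequence $\nu$ of class $\rho(q)$, with smooth positive
densities, such that $\sigma\cdot m\approx q$ and $|m_k-m|^2\approx q_k-q$.
Every sequence of sets $D$ with $\liminf\nu(D)>0$ satisfies
$\int_De^{NU}du\ge e^{NF(m)-o(N)}$.
\end{proposition}

\begin{proof}
We may assume $|m|^2=q$. For $A>0$, let $\nu$ maximize the concave, upper
semicontinuous functional $\Phi(\nu)-Ac(\nu,m)^2$. It also maximizes the
functional with linearized penalty. Hence
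$\nu\propto e^{-2NA\,w^{\mathsf T}\Gamma w}\mu$, with $w=\sigma-m$, and
\[
 \cI(\nu)\le16A^2\Tr\Gamma^3\le16A^2c^3 .
\]
The two parts of the Lemma give
\[
 F(m)-o(1)\le\Phi(\nu)-Ac^2\le F(m)+Cc^{3/4}-Ac^2+o(1).
\]
Thus $\limsup c\le CA^{-4/5}$ and $\limsup\cI(\nu)\le CA^{-2/5}$. Letting
$A\to\infty$ slowly with $N$, we get $\cI(\nu)\to0$, $c\to0$ and
$\Phi(\nu)-F(m)\to0$.

The last two limits also hold for $\nu$ conditioned on $D$. Indeed,
conditioning multiplies $c$ by at most $1/\nu(D)$. Moreover $\Phi(\nu)$ exceeds
the weighted mean of its values conditioned on $D$ and on $D^c$ by at most
$N^{-1}\ln2$, and (i) bounds both values from above. The Gibbs variational
principle gives the bound on $\int_De^{NU}du$.

Now apply (i) to the model $U+t\,x\cdot\nabla U$, for small rational $t$ of
both signs. Its mixture is $\xi+2t\,x\xi'+O(t^2)$. Comparing terms of first
order in $t$, the conditional mean of $R$ on $D$ is
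\[
 1+m\cdot\nabla U(m)+\xi'(1)-\xi'(q)-q(1-q)\xi''(q)+o(1).
\]
By (\ref{eq:tap}) this tends to $\rho(q)$. Since $D$ is arbitrary,
$R\approx\rho(q)$. Finally $c\to0$ gives $\sigma\cdot m\approx q$. By
(\ref{eq:local}), $m_k\cdot m\approx q$, and so $|m_k-m|^2\approx q_k-q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Suppose $\Theta(r)>-\infty$. A diagonal choice of $\eta\to0$ and of a
subsequence gives families as in Proposition~\ref{pr:count}, with
$N^{-1}\ln n\to\Theta(r)$. The root exists by Proposition~\ref{pr:local}.
Propositions~\ref{pr:count} and \ref{pr:entropy} give the upper bound in
(\ref{eq:main}).

For the lower bound, fix $a,\eta>0$ and choose $k$ with $q_k-q<a^2/16$. Take
the measure $\nu$ of Proposition~\ref{pr:exist}, and multiply
$(d\nu/d\mu)^{1/2}$ by smooth cutoffs in $|m_k-m|^2$ and in $R$. These cutoffs
have bounded gradients. That proposition holds along every sequence, so for
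small $\delta$ and large $N$ the construction works for all $m\in\cT(q,\delta)$.
It gives a function with Rayleigh quotient below $\eta N$, supported in
\[
 \{|m_k-m|<a/2,\ |R-r|<\eta\}.
\]
Points $m$ at distance at least $a$ give disjoint supports. Hence
$\Theta(r)\ge\Sigma(q)$.

For (\ref{eq:total}) we need a localization argument. Take an $n$-dimensional
space with Rayleigh quotients at most $\lambda$, and form $\nu$ from an
orthonormal basis as in Proposition~\ref{pr:count}. Let $0\le\chi\le1$ be
smooth, with $\int\chi(R)^2d\nu\ge b>0$. The quadratic form $\|\chi(R)f\|^2$
then has at least $bn/2$ eigenvalues not below $b/2$. Multiplying the
corresponding subspace by $\chi(R)$ gives
\begin{equation}
 \cN\bigl((4\lambda+C)/b;\,D\bigr)\ge bn/2
 \label{eq:loc}
\end{equation}
for every open $D$ containing the support of $\chi(R)$.

The function $R$ is bounded. Cover its range by finitely many small intervals
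on which the limit defining $\Theta$ is nearly attained. Take a subordinate
partition $\sum\chi^2=1$. Then (\ref{eq:loc}) proves the second equality in
(\ref{eq:total}). The same argument bounds the exponent of modes supported in
$\{R\in A\}$, for a closed set $A$, by $\sup_A\Theta$.

Finally, $-L$ is unitarily equivalent to
\[
 -\frac1N\Delta_\Sp+\frac N4|\nabla_\Sp U|^2+\frac12\Delta_\Sp U
 \ \ge\ -\frac1N\Delta_\Sp-CN .
\]
Counting spherical harmonics gives $\Tr e^L\le e^{CN}$. Hence, for $t\ge1$,
\begin{equation}
 e^{-t\lambda}\cN(\lambda)\le\Tr e^{tL}\le\cN(\eta N)+e^{CN-(t-1)\eta N}.
 \label{eq:trace}
\end{equation}
This gives the first equality. For the lower bound on the trace, take
$\lambda=N/t^2$.
\end{proof}

From here on the field is zero and $\xi(q)=\beta^2q^p/2$, with $p\ge3$. Put
$\theta(q)=(1-q)\sqrt{\xi''(q)}$, so that $\rho'=(1-\theta^2)/(1-q)^2$. In the
notation of \cite{CS95}, $\theta=z/z_{\rm c}$. A solution with parameter
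$\theta$ points along a critical point of $H$ with energy per spin
$E=E_{\rm c}(\theta+1/\theta)/2$, where $E_{\rm c}=-\sqrt{2(p-1)/p}$. The
Crisanti--Sommers complexity is
\begin{equation}
 g(\theta)=\frac12\Bigl[\ln\frac{p-1}{\theta^2}+\frac{2-p}{p}
 +\frac{\theta^2}{p}-\frac{p-1}{p\,\theta^2}\Bigr],\qquad 0<\theta\le1 .
\end{equation}
It increases strictly to $g(1)=\frac12\ln(p-1)-(p-2)/p$.

The function $\theta(q)$ is unimodal, with maximum $T_*/T$ at $q=1-2/p$. This
temperature and the dynamical temperature $T_{\rm c}<T_*$ are
\[
 T_*=|E_{\rm c}|\Bigl(1-\frac2p\Bigr)^{p/2-1},\qquad
 T_{\rm c}^2=\frac{p\,(p-2)^{p-2}}{2\,(p-1)^{p-1}} .
\]
Let $q_*$ be the smallest $q\ge1-2/p$ with $\theta(q)\le1$. Then
$\theta(q_*)=\min\{1,T_*/T\}$, and $q\ge q_*$ is the stable branch of
solutions. Since $R=1-p\beta H/N$, the class $\rho(q)$ has energy per spin
${\cal E}(q)=-T[\rho(q)-1]/p$.

\begin{theorem}\label{th:pure}
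Let $p\ge3$, $h=0$ and $T>0$. Let $\lambda_N>0$ satisfy $\lambda_N=o(N)$ and
$\ln\lambda_N=o(N)$. The following limits hold in probability.

(a) The number of slow modes satisfies
\begin{equation}
 \frac1N\ln\cN(\lambda_N)\longrightarrow
 \max\bigl\{0,\ g(\min\{1,T_*/T\})\bigr\}.
\end{equation}
The same limit holds for $N^{-1}\ln\Tr e^{t_NL}$ if $t_N\to\infty$ and
$\ln t_N=o(N)$.

(b) If $q\ge q_*$ and $g(\theta(q))>0$, then
\begin{equation}
 \frac1N\ln\cN\bigl(\lambda_N;\{H<N{\cal E}(q)\}\bigr)
 \longrightarrow g(\theta(q)).
\end{equation}

(c) Let $T\le T_{\rm c}$. Let $\nu$ be the average of $f_i^2\mu$ over the
orthonormal eigenfunctions of $-L$ with eigenvalue below $\lambda_N$. Then
$\int H\,d\nu/N\to{\cal E}(q_*)$, and
\begin{equation}
\begin{aligned}
 \frac1N\int H\,d\nu-TS(\nu)\longrightarrow{}&
 q_*^{p/2}E_{\rm c}-\frac T2\ln(1-q_*)\\
 &-\frac\beta4\bigl[1+(p-1)q_*^p-pq_*^{p-1}\bigr]-Tg(1).
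\end{aligned}
 \label{eq:dyn}
\end{equation}
\end{theorem}

\begin{proof}
We first show that, almost surely,
\begin{equation}
 \Sigma(0)\le0,\qquad \Sigma(q)\le g(\theta(q))\quad(0<q\in\cQ).
 \label{eq:sigma}
\end{equation}
The first bound is immediate. For the second, note that
$\theta=\theta(q)\le1$ on $\cQ$. Put $\hat U=U/\sqrt{\xi''(1)}$ and
$\alpha=\theta+1/\theta$. For $v\in\Sp$,
\begin{equation}
 \nabla F(\sqrt q\,v)=\sqrt{q\,\xi''(q)}\,[\nabla\hat U(v)-\alpha v].
 \label{eq:radial}
\end{equation}
So we have to count separated points $v$ with
$|\nabla\hat U(v)-\alpha v|\le\delta$.

Choose $\delta\ll\epsilon\eta$ and $\eta\ll\epsilon^2\ll1$, with
$\eta/\sqrt\epsilon$ less than half the separation. Let $\varphi_\eta$ be the
centered Gaussian density with covariance $\eta^2I/N$, and define
\[
 Z=\int_{||x|-1|\le\eta/\sqrt\epsilon}
   \varphi_\eta\bigl(\nabla\hat U(x)-\alpha x\bigr)\,dx .
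\]
For $|x|=1$, the vector $\nabla\hat U(x)$ has covariance
$N^{-1}[I/(p-1)+xx^{\mathsf T}]$. Computing the disorder average of $Z$ and
using Markov's inequality gives, almost surely,
\[
 \limsup_N\frac1N\ln Z\le\frac12+\frac12\ln(p-1)-\frac{p-1}{2p}\,\alpha^2
 +O(\epsilon).
\]

Around each of our points $v$ put $Q=(\nabla^2\hat U(v)-\alpha)^2+\epsilon$,
and consider the ellipsoid $\{v+\eta Q^{-1/2}x:|x|\le1\}$. These ellipsoids are
disjoint. On each of them $|\nabla\hat U(x)-\alpha x|\le(1+\epsilon)\eta$, by
Taylor's formula. So each contributes at least
$(\det Q)^{-1/2}e^{-O(\epsilon)N}$ to $Z$.

By (\ref{eq:free}), the spectrum of $\nabla^2\hat U(v)$ follows the semicircle
law uniformly in $v$. Thus $(2N)^{-1}\ln\det Q$ converges uniformly, as
$N\to\infty$ and then $\epsilon\to0$, to the logarithmic potential of that law
at $\alpha$. This potential is $\theta^2/2-\ln\theta$. Adding the two exponents
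gives $g(\theta)$. The choices are locally uniform in $\alpha$, so rational
$\alpha$ suffice. This proves (\ref{eq:sigma}).

We have $\ell=0$ on $[q_*,1)$. So Theorem~\ref{th:general} and its localization
argument give the upper bound in (b). They also give the upper bound in (a) in
two ranges. If $T\ge T_*$, then $\rho$ is increasing. If $T\le T_{\rm c}$, then
$\rho(q_*)\le\rho(0)$ and $\cQ=[q_*,1)$.

Let now $T_{\rm c}<T<T_*$. Then $\cQ$ also contains $[0,q_-)$, where $q_->0$ is
the smallest root of $\rho=\rho(q_*)$. On this interval $\ell$ is constant and
$\theta$ is increasing. We must show that
\begin{equation}
 \ell(0)\le g(1),\qquad \ell(0)+g(\theta(q_-))\le g(1).
 \label{eq:window}
\end{equation}
By (\ref{eq:ell}), $\ell(0)$ is nondecreasing in $\beta$. At $T_{\rm c}$ we
have $q_*=(p-2)/(p-1)$, and direct integration gives $\ell(0)=g(1)$. This
proves the first inequality.

For the second, put $\theta=\theta(q_-)$ and $b=(1-q_*)/(1-q_-)$. Define
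\[
 \varphi(x)=\frac{\xi''(q_-+x(q_*-q_-))}{\xi''(q_-)}=(1+ax)^{p-2},\qquad
 \bar\varphi=\int_0^1\varphi\,dx,\qquad K=\int_0^1(1-x)\varphi\,dx ,
\]
where $a=q_*/q_--1$. The equations $\theta(q_*)=1$ and $\rho(q_-)=\rho(q_*)$
say that $\varphi(1)=1/(b\theta)^2$ and $\bar\varphi=1/(b\theta^2)$.
Elementary integration gives
\begin{align*}
 2\ell(0)&=-\ln b-(1-b)-\theta^2(1-b)^2K,\\
 pK\,[\varphi(1)-1]&=(p-1)\bar\varphi^2-p\bar\varphi+\varphi(1).
\end{align*}
The second identity turns the difference of the complexities into
\[
 2g(1)-2g(\theta)=\ln\theta^2+(1-\theta^2)\,[b+(1-b^2\theta^2)K].
\]
With $\varkappa=1-b\theta^2$ and $\varphi_0(x)=(1-\varkappa x)^{-2}$, it
follows that
\[
 2\,[g(1)-g(\theta)-\ell(0)]=\varkappa^2K+\varkappa+\ln(1-\varkappa)
 =\varkappa^2\int_0^1(1-x)(\varphi-\varphi_0)\,dx .
\]
The functions $\varphi$ and $\varphi_0$ have the same integral and the same
value at $0$. Since $\varphi^{-1/2}$ is convex and $\varphi_0^{-1/2}$ is
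linear, $\varphi-\varphi_0$ is first nonnegative and then nonpositive. The last
integral is therefore nonnegative. This proves (\ref{eq:window}), and the upper
bound in (a) at all temperatures.

For the lower bounds we need exponentially small eigenvalues. The test
functions are bands around critical points, as in \cite{BJ24}, but we do not
need the bands to be disjoint. Fix $q>q_*$ with $g(\theta(q))>0$. Put
$r=\rho(q)$, $\theta=\theta(q)<1$ and $\alpha=\theta+1/\theta>2$.

Consider the points $v\in\Sp$ with $\nabla\hat U(v)=\alpha'v$ for some
$\alpha'\in[\alpha,\alpha+\delta_N]$, where $\delta_N\to0$ slowly. The expected
number of critical points with $\alpha'\ge\alpha$ is $e^{Ng(\theta)+o(N)}$
\cite[Thm.~2.8]{ABC13}. The ratio of their number to its expectation tends to
one in probability \cite[Cor.~2]{S17}. Since $g$ is strictly monotone, the
window also contains $e^{Ng(\theta)+o(N)}$ points with probability tending to
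one.

Conditioned on such a critical point, the spherical Hessian is a GOE matrix
minus $\alpha'$ \cite[Lemma~3.2]{ABC13}. The second moment of its determinant
is at most $e^{N(\theta^2-2\ln\theta)+o(N)}$, by Gaussian concentration of the
regularized logarithm of the determinant. The Kac--Rice formula and the
Cauchy--Schwarz inequality then have the following consequence. A property that
fails with exponentially small conditional probability fails at only a
vanishing fraction of these points, with probability tending to one.

The first property we require is that the Hessian be at most $-(\alpha-2)/2$.
By tameness, points with this property are separated by a fixed distance $a>0$.

For the second, put
\[
 D_v(\eta)=\{|\sigma\cdot v-\sqrt q|<\eta,\ |R-r|<\eta\}.
\]
Conditioned on the critical point, $U(\sigma)$ at latitude $\sigma\cdot v=x$ is
Gaussian with mean $U(xv)$ and variance $\omega(x^2)/N$. So the mean Gibbs
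weight of this latitude is $e^{NF(xv)+o(N)}$. After weighting by $e^{NU}$, the
variable $U(\sigma)$ is Gaussian with mean $U(xv)+\omega(x^2)$. At $x=\sqrt q$
this corresponds to $R=r+o(1)$.

By (\ref{eq:radial}), the limiting function $F(xv)$ has a strict local maximum
at $x=\sqrt q$, because $\theta+1/\theta$ is strictly increasing on $(q_*,1)$.
Fix a small $\eta_0$. For each $\eta<\eta_0$ there is thus an $\epsilon>0$ such
that
\[
 \int_{D_v(\eta_0)\setminus D_v(\eta)}e^{NU}du\le e^{N[F(\sqrt q\,v)-\epsilon]},
\]
except with exponentially small conditional probability.
Proposition~\ref{pr:exist} bounds the integral over $D_v(\eta)$ from below by
$e^{NF(\sqrt q\,v)-o(N)}$, uniformly in $v$. Keep the points for which the
upper bound holds at $\eta=\eta_0/2$ and along a sequence $\eta_N\to0$ that
decreases slowly enough. There remain $n=e^{Ng(\theta)+o(N)}$ points.

Let $f_v$ be a smooth cutoff that equals one on $D_v(\eta_0/2)$, is supported
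in $D_v(\eta_0)$ and has bounded gradient. Normalize it in $L^2(\mu)$. Then
$\cD(f_v)\le e^{-\epsilon'N}$ for some $\epsilon'>0$. The measure $f_v^2\mu$ is
slow of class $r$, and under it $\sigma\cdot v\approx\sqrt q$. By
(\ref{eq:local}), $|m_k-\sqrt q\,v|^2\approx q_k-q$.

For a large fixed $k$, the measures $f_v^2\mu$ therefore concentrate, uniformly
in $v$, on the disjoint sets
\[
 A_v=\{|m_k-\sqrt q\,v|<a\sqrt q/2\}.
\]
Let $\Pi$ be the spectral projector below $\lambda_N$, for any domain that
contains all the supports. Then
$\|(1-\Pi)f_v\|^2\le e^{-\epsilon'N}/\lambda_N\to0$. The functions
$f_v\mathbf 1_{A_v}$ are orthogonal and have norm at most one, so
\[
 \Tr\Pi\ge\sum_v\|\Pi(f_v\mathbf 1_{A_v})\|^2\ge(1-o(1))\,n .
\]
Letting $q$ decrease to the required value gives the lower bounds in (a) and
(b). When the limit in (a) is zero, the constant eigenfunction suffices. The
statement about the trace follows from (\ref{eq:trace}) with $\lambda=1/t_N$.

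It remains to prove (c), for which we may pass to a subsequence where (a) holds
almost surely. For $T\le T_{\rm c}$ we have shown that $\Theta$ is bounded away
from $g(1)$ outside any neighborhood of $\rho(q_*)$. By (a) and (\ref{eq:loc}),
$R\to\rho(q_*)$ in $\nu$-probability, which gives the energy.
Propositions~\ref{pr:count} and \ref{pr:entropy}, together with (a) and
(\ref{eq:sigma}), give $S(\nu)\to s(q_*)+g(1)$. Finally $\theta(q_*)=1$ gives
${\cal E}(q_*)=q_*^{p/2}E_{\rm c}-T\omega(q_*)$, and (\ref{eq:dyn}) follows.
\end{proof}

The limit in (a) equals the threshold complexity $g(1)$ throughout $T\le T_*$.
Above $T_*$ it decreases, and it reaches zero at the temperature of
\cite{BBM96,BJ24}. At the level of the exponent, nothing changes as the
observation time goes from a large constant to $e^{o(N)}$. In (b) the energy
constraint is imposed along the whole trajectory.

The right side of (\ref{eq:dyn}) is the free energy $f-Tg$ of the marginal
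class in \cite{CS95}, without the additive entropy at infinite temperature. The
energy in (c) is
\[
 {\cal E}(q_*)=-\frac\beta2\bigl[1-q_*^p+(p-2)(1-q_*)\,q_*^{p-1}\bigr],
\]
which is the dynamical energy quoted there. Both are thus realized by a
distribution defined from the Langevin generator alone.

In a field the complexity calls for a quenched calculation \cite{CGG99}, and we
have not evaluated $\Sigma$. The same construction nevertheless remains
consistent. Suppose that $\ell(q)=0$, and take a family of slow modes of class
$\rho(q)$ whose dimension has the maximal exponent $\Sigma(q)$. By
Propositions~\ref{pr:count} and \ref{pr:entropy}, its flat average has entropy
$s(q)+\Sigma(q)$.

Two questions remain open. We expect that $\ell$ can be removed from
(\ref{eq:main}), but we have not proved this. In the pure model it affects only
the classes with $q<q_-$ for $T_{\rm c}<T<T_*$, which do not change the total
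exponent. Also, part (c) concerns the flat average over the slow modes. We do
not claim that the distribution reached after a quench has the same entropy.

\end{document}
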